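\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tW}{\widetilde{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{\bf Total Variation Limit Theorems for Classical Multidimensional Scaling of Smoothly Distributed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of classical multidimensional scaling is routinely analyzed as though its rows were an i.i.d.\ sample. We justify this practice for all $n$ rows at once. The true points are drawn, in fixed dimension, from a smooth positive density with Gaussian-type tails and a Poincar\'e inequality, such as a finite Gaussian mixture. The errors are independent across pairs, satisfy moment bounds, and depend smoothly on the squared distances; they may be discrete, sparse, or growing with $n$. If the noise-to-signal ratio $\eps_n$ lies between $n^{-1/2}$ and $n^{-c}$ for some $c>0$, then the rigidly aligned embedding is within $\eps_n n^{o(1)}$ of an i.i.d.\ sample in total variation. For nondegenerate noise, the embedding is asymptotically indistinguishable from a noiseless configuration if and only if $\eps_n=o(n^{-1/4})$, and we find the exact profile of the transition. When distances are observed with probability $q_n$, the first result holds for $q_n\ge n^{-1+c}$, and the transition occurs at $q_n\asymp n^{-1/2}$.
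\end{abstract}

\section{Background and Overview}

Dissimilarities are usually embedded so that something else can be done with them. Once classical multidimensional scaling (CMDS) has placed $n$ objects in $\R^d$, one fits a mixture, selects a number of clusters, tests normality, or builds a nearest neighbor graph. The theory of these procedures assumes independent observations. The rows of an embedding are not independent, since each is a function of the whole noisy dissimilarity matrix.

\citet{Li} proved a central limit theorem for one fixed row of the embedding under three noise models, and proposed it as a tool for evaluating subsequent inference. Such inference, however, uses all $n$ rows, often through a discontinuous function. Its behavior depends on their joint law, which no theorem about finitely many rows determines.

We find this joint law when the true points have a smooth density. There are two results.
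\begin{enumerate}
\item The whole embedding is, in total variation, asymptotically an i.i.d.\ sample (Theorem~\ref{thm:iid}). It is enough that the noise matrix be smaller than the signal, in spectral norm, by an arbitrarily small power of $n$.
\item The common law of the rows can be replaced by the true population law exactly when the noise-to-signal ratio is $o(n^{-1/4})$ (Theorem~\ref{thm:profile}). Below this threshold, every procedure that is invariant under rigid motions has the same limiting behavior on the embedding as on the unobserved true points.
\end{enumerate}
The precise assumptions are in Sections~\ref{sec:model} and~\ref{sec:main}. Both results concern the unmodified output of CMDS, and the errors need not have a density. With missing entries, for example, the embedding takes only finitely many values once the true points are fixed. The independence appears only after averaging over both the points and the noise.

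\subsection{Review of Classical Multidimensional Scaling}

Let $\Delta^2$ be the matrix of squared dissimilarities, let $P=I-\one\one^\top/n$, and put $\hat B=-\frac12P\Delta^2P$. CMDS returns $\hat X=U_{\hat B}S_{\hat B}^{1/2}\in\R^{n\times d}$, formed from the $d$ leading eigenpairs of $\hat B$. If $\Delta_{ij}$ equals $D_{ij}=|Z_i-Z_j|$, where $Z_1,\dots,Z_n\in\R^d$ are the rows of $Z$, then $\hat X$ is a rigid motion of $Z$. In general we remove this ambiguity by Procrustes alignment:
\begin{equation}\label{eq:align}
X=\hat XO+\one\bar Z^\top,\qquad O\ \text{orthogonal and minimizing}\ \|\hat XO-PZ\|_F .
\end{equation}
A statistic that is invariant under rigid motions takes the same value at $X$ and at $\hat X$. In our setting the event on which $X$ is not uniquely defined has negligible probability, and any convention may be used there.

\section{Noise Model and Embedding}\label{sec:model}

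The dimension $d$ is fixed. Let $\mathcal P$ denote the smooth functions whose derivatives of every order, including zero, grow at most polynomially. The points $Z_i$ are i.i.d.\ from a fixed law $F$, which we center without loss of generality. Write $\Xi=\Cov(Z_1)$.

\medskip\noindent\textbf{Assumption (F).} $F$ has density $f=e^{-V}$, where $V\in\mathcal P$ and $C^{-1}|z|^2-C\le V(z)\le C|z|^2+C$. Moreover, $F$ satisfies a Poincar\'e inequality, $\Var_F(u)\le C\int|\nabla u|^2f$.

\medskip
Every finite mixture of nondegenerate Gaussians satisfies (F). For the noise, write
\begin{equation}\label{eq:model}
\Delta_{ij}^2=D_{ij}^2+2n\beta_n-2nW_{ij},\qquad W_{ij}=w_n(D_{ij}^2,\omega_{ij})\qquad(i\ne j),
\end{equation}
with $\Delta_{ii}=W_{ii}=0$. The variables $\omega_{ij}=\omega_{ji}$, $i<j$, are i.i.d.\ and independent of $Z$, and their law may depend on $n$. With $Y=PZ$, this normalization gives
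\begin{equation}\label{eq:B}
\hat B/n=YY^\top/n+\tW,\qquad \tW=PWP+\beta_nP .
\end{equation}

\noindent\textbf{Assumption (N).} The function $w_n(s,\omega)$ is smooth in $s\in[0,\infty)$, and there are $c>0$ and $\eps=\eps_n\in[n^{-1/2},n^{-c}]$ such that
\begin{enumerate}[label=(\roman*)]
\item $\E w_n(s,\omega)=0$ for all $s$, and $0\le\beta_n\le C\eps^2$;
\item $\E|\partial_s^mw_n(s,\omega)|^p\le C_{m,p}(1+s)^{C_{m,p}}\eps^p/n$ for all integers $m\ge0$ and $p\ge2$.
\end{enumerate}
We call the noise \emph{nondegenerate} if $n\E[W_{12}^2|Z_1|^2]\ge C^{-1}\eps^2$.

The signal in \eqref{eq:B} has eigenvalues of order one, and we will see that $\|\tW\|\le\eps n^{o(1)}$. Thus $\eps$ is the noise-to-signal ratio. No regularity in $\omega$ is assumed, and it suffices that $(Z,\Delta^2)$ have the representation \eqref{eq:model} in law. We consider the following versions of the models of \citet{Li}.

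\subsection{Model 1: $\Delta^2=D^2+E$}
Here $E_{ij}=\sigma_ne_{ij}$, where the $e_{ij}$ are i.i.d.\ from any fixed law with mean zero, positive variance and all moments finite. We allow $1\le\sigma_n\le n^{1/2-c}$.

\subsection{Model 2: $\Delta=D+E$}
Again $E_{ij}=\sigma_ne_{ij}$, now with $1\le\sigma_n\le n^{1/4-c}$. In this model we also require that $e_{ij}$ have a symmetric density $e^{-U}$ with $U\in\mathcal P$. Gaussian and logistic errors qualify.

\subsection{Model 3: Matrix Completion}
Each distance is observed independently with probability $q_n$ and is otherwise recorded as zero, where $n^{-1+c}\le q_n\le1-c$. We divide $\Delta^2$ by $q_n$, which only multiplies $\hat X$ by $q_n^{-1/2}$.

\begin{proposition}\label{prop:models}
Under (F), Models 1, 2 and 3 satisfy (N) and are nondegenerate, with $\eps_n$ equal to $\sigma_n/\sqrt n$, $\sigma_n^2/\sqrt n$ and $(nq_n)^{-1/2}$, respectively.
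\end{proposition}

\subsection{Related Works}

The theorems of \citet{Li} follow limit theorems for spectral embeddings of random graphs \citep{Athreya}. \citet{RD} treat any fixed number of rows of such an embedding, and use the result to motivate fitting a Gaussian mixture. For CMDS, \citet{VA1} obtain minimax error rates. The closest distributional result is that of \citet{VA2}, who prove a Gumbel limit for the largest standardized row error and derive simultaneous confidence sets. It concerns one statistic of all the rows. Our theorems cover all statistics of the embedded points together, at the price of a random design with a smooth density. \citet{PG} and \citet{Little} study a different model, in which the noise is added to high-dimensional features.

Approximating an exchangeable law by product laws is a classical problem. Finite de Finetti theorems \citep{DF,GK} and propagation of chaos \citep{BZ,Lacker} give vanishing error for at most $o(n)$ coordinates. \citet{HN} bound the $\chi^2$ divergence for all $n$ coordinates of a permutation mixture by a quantity that does not grow with $n$. Here the error must vanish for all $n$ coordinates.

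Our proof borrows several ideas. Estimating successive conditional laws is in the spirit of \citet{GK}, and doing so through their scores is in the spirit of \citet{Lacker}. Lemma~\ref{lem:chain} is a form of the Hellinger chain inequality of \citet{Jayram}. Passing from smooth test functions to total variation by integration by parts comes from Malliavin calculus \citep{BC}. Graph polynomials \citep{Male} and stochastic domination \citep{EKY} are standard in random matrix theory.

\section{Main Results}\label{sec:main}

We write $\mathcal L(\cdot)$ for a law, $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and $\Phi$ for the standard normal distribution function.

\subsection{Main Theorems}

\begin{theorem}[The embedding is asymptotically an i.i.d.\ sample]\label{thm:iid}
Assume (F) and (N), and let $X$ be the aligned embedding \eqref{eq:align}. There are laws $F_n$ on $\R^d$, with smooth densities $f_n$, such that for every $\eta>0$ and all large $n$,
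$$\TV\bigl(\mathcal L(X_1,\dots,X_n),\,F_n^{\otimes n}\bigr)\le\eps_nn^{\eta}.$$
\end{theorem}

The law $F_n$ agrees with $\mathcal L(X_1)$ up to a total variation error smaller than any power of $n$. To describe it, let $Z'\sim F$ and define
$$v(z,z')=n\E w_n(|z-z'|^2,\omega)^2,\qquad \bar v(z)=\E v(z,Z'),\qquad M=\E[\bar v(Z')Z'Z'^\top],$$
\begin{align*}
\Sigma_n(z)&=\Xi^{-1}\E[v(z,Z')Z'Z'^\top]\,\Xi^{-1},\\
b_n(z)&=\Xi^{-2}\bigl\{\bar v(z)z-\E[\bar v(Z')Z']-M\Xi^{-1}z\bigr\}+\tfrac12\beta_n\Xi^{-1}z .
\end{align*}
To leading order, $\Sigma_n(z)$ is the covariance of a row whose true position is $z$, as in the row-wise central limit theorem, and $b_n(z)$ is its bias. Both are of order $\eps^2$. Put
\begin{equation}\label{eq:a}
a_n=\frac1f\Bigl\{-\operatorname{div}(fb_n)+\frac12\sum_{l,m=1}^d\partial_l\partial_m(f\,\Sigma_{n,lm})\Bigr\},\qquad \tau_n=\sqrt n\,\|a_n\|_{L^2(F)} .
\end{equation}

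\begin{theorem}[Distance from the noiseless configuration]\label{thm:profile}
Assume (F) and (N). For every $\eta>0$ and all large $n$,
\begin{equation}\label{eq:hell}
\bigl\|\sqrt{f_n/f}-1-a_n/2\bigr\|_{L^2(F)}\le\eps_n^3n^\eta .
\end{equation}
If the noise is nondegenerate, then $\tau_n\asymp\sqrt n\,\eps_n^2$ and
$$\TV\bigl(\mathcal L(X),\mathcal L(Z)\bigr)=2\Phi(\tau_n/2)-1+o(1).$$
\end{theorem}

The threshold is not an artifact of the alignment.

\begin{corollary}[Subsequent inference]\label{cor}
Assume (F) and (N), with nondegenerate noise. Then
$$\sup_T\ \TV\bigl(\mathcal L(T(\hat X)),\mathcal L(T(Z))\bigr)\to0\quad\text{if and only if}\quad\eps_n=o(n^{-1/4}),$$
where the supremum is over all measurable statistics $T$ that are invariant under rigid motions. The supremum tends to one if $n^{1/4}\eps_n\to\infty$.
\end{corollary}

For the three models as specified in Section~\ref{sec:model}, and under (F), the results read as follows.
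\begin{center}
\begin{tabular}{lcc}
\toprule
 & i.i.d.\ from $F_n$ whenever & i.i.d.\ from $F$ exactly when\\
\midrule
Model 1 & $\sigma_n\le n^{1/2-c}$ & $\sigma_n=o(n^{1/4})$\\
Model 2 & $\sigma_n\le n^{1/4-c}$ & $\sigma_n=o(n^{1/8})$\\
Model 3 & $q_n\ge n^{-1+c}$ & $q_n\sqrt n\to\infty$\\
\bottomrule
\end{tabular}
\end{center}

\section{Illustrations}

\subsection{Gaussian Positions}

Let $F=\mathcal N(0,\Xi)$. In Model 1 with $\Var(e_{ij})=1$, we have $b_n=0$ and $\Sigma_n=\sigma_n^2\Xi^{-1}/(4n)$. Hence
$$a_n(z)=\frac{\sigma_n^2}{8n}\bigl(z^\top\Xi^{-3}z-\tr\Xi^{-2}\bigr),\qquad \tau_n=\frac{\sigma_n^2\sqrt{2\tr\Xi^{-4}}}{8\sqrt n}.$$

In Model 3, take $d=1$ and $\Xi=1$, and put $\gamma=(1-q_n)/(4nq_n)$. In terms of the monic Hermite polynomials $\mathrm{He}_k$, we have $b_n=\gamma(\mathrm{He}_5+16\mathrm{He}_3)$ and $\Sigma_n=\gamma(\mathrm{He}_4+24\mathrm{He}_2+36)$. Therefore
$$a_n=\gamma\bigl(\tfrac32\mathrm{He}_6+28\mathrm{He}_4+18\mathrm{He}_2\bigr),\qquad\tau_n=\frac{\sqrt{21084}}4\cdot\frac{1-q_n}{q_n\sqrt n}.$$
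The terms of degree four and six show that missing entries change the shape of the distribution as well as its scale. The constant is about $36$, so $n$ must be large before this change becomes undetectable.

\subsection{Clustering}

Let $F$ be a Gaussian mixture and let $\eps_n=o(n^{-1/4})$. By Corollary~\ref{cor}, an invariant rule for selecting the number of components is consistent on $\hat X$ if and only if it is consistent on an i.i.d.\ sample from $F$. Invariant tests keep their limiting rejection probabilities. No continuity of the procedure is needed. For instance, the smallest interpoint distance has the same limit law with and without noise, even when the noise moves the points much farther than that distance.

\section{Discussion}

For smooth populations, dependence between the embedded points is asymptotically harmless at every noise level allowed by (N). What eventually invalidates inference about $F$ is a change in the law of a single row. That change has size $\eps^2$, and $n$ independent observations detect it once $\eps^2$ reaches $n^{-1/2}$.

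The theorems concern the law of the embedding alone. They do not describe its joint law with $Z$, so they complement the row-wise central limit theorems. Smoothness of $F$ is essential to our proof, and we make no claim for point masses or for densities with jumps. In Model 2 we do not cover asymmetric or nonsmooth error laws, such as the uniform law. In Model 3 we need $nq_n$ to grow like some power of $n$. Whether a power of $\log n$ suffices is open, as is the optimal rate in Theorem~\ref{thm:iid}.

Apart from permutation equivariance and crude moment bounds, the proof of Theorem~\ref{thm:iid} uses CMDS only through the expansion in Lemma~\ref{lem:delta}. The method may therefore apply to other embeddings.

\appendix
\section{Appendix: Proofs of stated results}

We first outline the proof of Theorem~\ref{thm:iid}. For fixed noise, $Z\mapsto X$ is a smooth map close to the identity. Integrating by parts in $Z$ shows that the conditional density of $X_1$ given $X_{k+1},\dots,X_n$ is smooth. It also shows that the score of this density differs from that of $f$ by the conditional mean of a variable $\rho_1$ of size $\eps$. By exchangeability, the index $1$ may be replaced by an average over $1,\dots,k$. The conditional density therefore fluctuates by only about $\eps/\sqrt k$, and the squares of these errors sum to about $\eps^2\log n$.

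An event has \emph{overwhelming probability} if its complement has probability $O(n^{-N})$ for every $N$. We write $u\prec t$, or $u=O_\prec(t)$, if for each $\eta>0$ we have $|u|\le n^\eta t$ with overwhelming probability, uniformly in all indices. For arrays this is meant entrywise. With $\Xi_n=Y^\top Y/n$,
$$\max_i|Z_i|\prec1,\qquad\bar Z\prec n^{-1/2},\qquad\Xi_n-\Xi\prec n^{-1/2}\le\eps.$$
A variable is \emph{tempered} if each of its moments is bounded by a power of $n$. By Cauchy--Schwarz, the complement of an event of overwhelming probability contributes $O(n^{-N})$ to any moment of a tempered variable. We use this to turn $\prec$ bounds into moment bounds. The spectral norm is $\|\cdot\|$.

\subsection{Diagram expansions}

An \emph{$r$-rooted diagram} $\Gamma$ is a finite connected multigraph, not depending on $n$, with a list of $r\ge1$ root vertices, repetitions allowed. Each vertex carries a function in $\mathcal P$. Each edge is either dashed, or solid with an order $m\ge0$.

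Given a labeling of the vertices by elements of $\{1,\dots,n\}$, form the product of the following factors:
\begin{itemize}
\item $h(Z_i)$ for each vertex with function $h$ and label $i$;
\item $1/n$ for each dashed edge;
\item $\partial_s^mw_n(D_{ij}^2,\omega_{ij})$ for each solid edge of order $m$ with end labels $i\neq j$, and $0$ if the end labels agree.
\end{itemize}
The value $\Gamma_{i_1\dots i_r}$ is the sum of these products over all labelings that give the roots the labels $i_1,\dots,i_r$. Let $|\Gamma|$ be the number of solid edges.

\begin{lemma}\label{lem:diagram}
The values of a diagram are tempered and are $O_\prec(\eps^{|\Gamma|})$. For a one-rooted diagram,
\begin{equation}\label{eq:cov}
\max_i\sum_j|\Cov(\Gamma_i,\Gamma_j\mid Z)|\le C\eps^{2|\Gamma|}(1+\max_l|Z_l|)^C .
\end{equation}
\end{lemma}

\begin{proof}
Condition on $Z$, and suppress factors $C(1+\max_l|Z_l|)^C$. Group the labelings by the partition they induce on the vertices. A partition with $t$ blocks has at most $n^{t-1}$ labelings once a root label is fixed.

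If two blocks are joined by exactly one solid edge, the product has mean zero, since $\E\partial_s^mw_n=0$. If they are joined by $p\ge2$ solid edges, these contribute at most $\eps^p/n$, by (N) and H\"older's inequality. Dashed edges contribute $1/n$ each. By connectedness, at least $t-1$ pairs of blocks are adjacent. Hence the conditional mean of $\Gamma$ is at most $\eps^{|\Gamma|}$ in absolute value. An even power of $\Gamma$ is again a diagram, obtained by gluing copies at the roots. The first claim follows by Markov's inequality.

In \eqref{eq:cov}, a pair of labelings contributes only if the two share a label. Their union is then connected. The same count, with $i$ fixed and $j$ free, bounds both the means of the products and the products of the means.
\end{proof}

Let $\C_r(a)$ be the class of arrays $u_{i_1\dots i_r}(Z,\omega)$ that are smooth near $Z$ with overwhelming probability and have the following property. For each $N$, one can write
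$$u=\sum_\Gamma c_{n,\Gamma}\,\Gamma+u',\qquad|c_{n,\Gamma}|\le C\eps^{a-|\Gamma|},$$
where the sum is over a fixed finite set of $r$-rooted diagrams, the coefficients are deterministic, and all $Z$-derivatives of $u'$ of order at most $N$ are $O_\prec(n^{-N})$. We call $a$ the \emph{order} of $u$. Arrays with entries in $\R^d$ or $\R^{d\times d}$ are treated coordinatewise. For example, $Z\in\C_1(0)$, $W\in\C_2(1)$, and both $I$ and $\one\one^\top/n$ lie in $\C_2(0)$.

\begin{lemma}\label{lem:calc}
\begin{enumerate}[label=(\alph*)]
\item Orders add under products of arrays that share an index. The order is preserved by summing over an index while another remains, and by differentiating in $Z_j$, which adds the index $j$. In particular, the average of an array in $\C_1(a)$, viewed as a constant array, is in $\C_1(a)$.
\item If $u\in\C_r(a)$, then $u\prec\eps^a$. If $r=2$, then also $\|u\|\prec\eps^a$.
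\item If $J\in\C_2(1)$, then $(I+J)^{-1}-I\in\C_2(1)$.
\item If $h\in\mathcal P$ and $u\in\C_1(1)$, then $h(Z_i+u_i)-h(Z_i)$ is in $\C_1(1)$.
\item Let $A\in\C_1(0)$ satisfy $A-A_0\prec\eps$ for a fixed $A_0$, and let $h$ be smooth near $A_0$. Then $h(A)\in\C_1(0)$, and $h(A+A')-h(A)\in\C_1(1)$ for every $A'\in\C_1(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A product glues roots, and a sum forgets a root. A derivative makes a vertex into a new root and differentiates either its function or an incident solid edge. In the latter case it produces a factor $2(Z_i-Z_j)$, which splits into vertex functions. The remainders stay negligible by Lemma~\ref{lem:diagram}.

(b) The first claim follows from Lemma~\ref{lem:diagram}. By (a), $\|u\|^{2p}\le\tr(uu^\top)^p\prec n\eps^{2ap}$ for every fixed $p$, which gives the second.

(c)--(e) Expand in a Neumann or Taylor series to order $\ell$. By (a), the terms of the series lie in the stated class. The remainder, in resolvent or integral form, contains $\ell+1$ factors of size $O_\prec(\eps)$. Its derivatives of order at most $N$ are therefore $O_\prec(n^{C_N}\eps^{\ell-N})$, with $C_N$ independent of $\ell$. Since $\eps\le n^{-c}$, a large $\ell$ suffices. For the last claim, write the difference as $A'\cdot\int_0^1\nabla h(A+tA')\,dt$ and apply the first part of (e) to the pair $(A,A')$.
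\end{proof}

In particular $Y\in\C_1(0)$, $\tW\in\C_2(1)$ and $\|\tW\|\prec\eps$.

\begin{lemma}\label{lem:delta}
The displacement $\delta=X-Z$ belongs to $\C_1(1)$.
\end{lemma}

\begin{proof}
Fix a circle in the open right half-plane that surrounds the spectrum of $\Xi$. Choose a small constant $\kappa>0$ and work on the set
\begin{equation}\label{eq:set}
\|\Xi_n-\Xi\|_F<3\kappa,\qquad\|\tW\|<3\kappa,
\end{equation}
which has overwhelming probability. There the circle surrounds exactly the $d$ leading eigenvalues of $\hat B/n$ and stays a fixed distance from its spectrum. Thus
$$\Pi:=\hat X\hat X^\top/n=\frac1{2\pi\mathrm i}\oint\zeta(\zeta-\hat B/n)^{-1}d\zeta .$$
Let $x=\hat XO=Y+\delta$. The Procrustes condition says that $Y^\top x$ is symmetric and positive semidefinite. Since $\Pi=xx^\top/n$, we have $Y^\top\Pi Y/n=(Y^\top x/n)^2$. This matrix is close to $\Xi^2$ when $\kappa$ is small, and so
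\begin{equation}\label{eq:x}
x=\Pi Y\,(Y^\top\Pi Y/n)^{-1/2}.
\end{equation}

The unperturbed resolvent is
$$\mathcal R=(\zeta-YY^\top/n)^{-1}=\zeta^{-1}\{I+Y(\zeta-\Xi_n)^{-1}Y^\top/n\},$$
and
$$(\zeta-\hat B/n)^{-1}=\sum_{m=0}^\ell(\mathcal R\tW)^m\mathcal R+(\mathcal R\tW)^{\ell+1}(\zeta-\hat B/n)^{-1}.$$
The term $m=0$ contributes $Y\Xi_n$ to $\Pi Y$. The $m$th term contributes a finite sum of products of $Y$, $Y^\top/n$ and $m$ copies of $\tW$, with coefficients that are smooth functions of $\Xi_n$. It lies in $\C_1(m)$ by Lemma~\ref{lem:calc}(a) and (e). The remainder is negligible for large $\ell$, as in the proof of that lemma. Hence $\Pi Y=Y\Xi_n+u$ with $u\in\C_1(1)$. Now \eqref{eq:x} reads $x=(Y\Xi_n+u)(\Xi_n^2+Y^\top u/n)^{-1/2}$, and Lemma~\ref{lem:calc}(e) gives $x-Y\in\C_1(1)$.
\end{proof}

\subsection{Integration by parts}

Let $J=\partial\delta/\partial Z$, an $nd\times nd$ matrix in $\C_2(1)$. Fix a smooth $\theta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, is positive on $[0,2)$, equals $e^{-1/(2-t)}$ just to the left of $2$, and vanishes on $[2,\infty)$. With a fixed integer $\ell_0\ge1/c$, put
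$$T_1=\|\Xi_n-\Xi\|_F^2/\kappa^2+\tr(\tW/\kappa)^{2\ell_0},\qquad T_2=\tr(8J^\top J)^{\ell_0},\qquad\chi=\theta(T_1)\theta(T_2),$$
where $\chi=0$ outside \eqref{eq:set}. On the support of $\chi$, \eqref{eq:set} holds and $\|J\|\le1/2$. By Lemma~\ref{lem:calc}(b), $T_1,T_2\prec1/n$. So with overwhelming probability, $\chi=1$ in a neighborhood of $Z$.

Define $d\PP^*=\chi\,d\PP/\E\chi$. Then $\TV(\PP,\PP^*)=O(n^{-N})$ for every $N$, and $d\PP^*/d\PP\le2$. Like $\PP$, the law $\PP^*$ is invariant under relabeling the $n$ objects. We define $F_n$ to be the law of $X_1$ under $\PP^*$.

\begin{lemma}\label{lem:ibp}
For each multi-index $\alpha$ there is an array $H^\alpha\in\C_1(0)$ such that
$$\E^*[\partial^\alpha\varphi(X_1)\,\Psi]=\E^*[\varphi(X_1)\,\Psi\,H_1^\alpha]$$
for all $\varphi\in C_c^\infty(\R^d)$ and all bounded measurable $\Psi=\Psi(X_2,\dots,X_n)$. The $H_i^\alpha$ with $|\alpha|=1$ form the vector $\nabla V(X_i)+\rho_i$, where $\rho\in\C_1(1)$. These arrays are tempered under $\PP^*$ and equivariant under relabeling.
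\end{lemma}

\begin{proof}
Put $G=(I+J)^{-1}$ and $\partial_{jm}=\partial/\partial Z_{jm}$. The vector field $\mathcal D_{il}=\sum_{j,m}G_{jm,il}\partial_{jm}$ sends $X_{il}$ to $1$ and every other coordinate of $X$ to $0$. Integrating by parts in $Z$, with $\omega$ fixed, gives
\begin{equation}\label{eq:ibp}
\E^*[u\,\mathcal D_{il}g]=\E^*[g\,(S_{il}u-\mathcal D_{il}u)],
\end{equation}
where
$$S_{il}=\sum_{j,m}\bigl\{G_{jm,il}\bigl(\partial_mV(Z_j)-\partial_{jm}\log\chi\bigr)-\partial_{jm}G_{jm,il}\bigr\}.$$
Starting from $H_i^0=1$, obtain $H_i^\alpha$ by applying the operator $S_{il}-\mathcal D_{il}$ once for each derivative $\partial_l$ in $\partial^\alpha$. Repeated use of \eqref{eq:ibp} gives the identity for $\Psi\in C_c^\infty$. Both sides are integrals of $\Psi$ against finite measures, so the identity extends to bounded measurable $\Psi$.

To justify \eqref{eq:ibp}, note that on the support of $\chi$, formula \eqref{eq:x} bounds each derivative of $X$, $G$, $T_1$ and $T_2$ by a polynomial in $n$, $\|Z\|$ and the sizes of the derivatives of $W$. Also, $\theta$ times any polynomial in the derivatives of $\log\theta$ is bounded and extends smoothly by zero. So all the variables above are tempered under $\PP^*$. For almost every $\omega$, the vector field whose divergence is integrated is then smooth on $\R^{nd}$ and integrable, with integrable divergence. Hence there are no boundary terms.

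Finally, the derivatives of $\log\chi$ vanish with overwhelming probability. Lemma~\ref{lem:calc}(a) and (c) show that $S_i-\nabla V(Z_i)$ is in $\C_1(1)$ and that $H^\alpha\in\C_1(0)$. By part (d), $\rho_i=S_i-\nabla V(X_i)$ is also in $\C_1(1)$.
\end{proof}

For $1\le k\le n$ let $\mathcal F_k=\sigma(X_{k+1},\dots,X_n)$. By Lemma~\ref{lem:ibp}, all distributional derivatives of the $\PP^*$-conditional law of $X_1$ given $\mathcal F_k$ are finite measures, almost surely. This law therefore has a smooth density $p_k$, and $p_n=f_n$. With $r_k=p_k/f$,
\begin{equation}\label{eq:score}
\begin{aligned}
\partial^\alpha p_k(y)&=(-1)^{|\alpha|}p_k(y)\,\E^*[H_1^\alpha\mid X_1=y,\mathcal F_k],\\
\nabla r_k(y)&=-r_k(y)\,\E^*[\rho_1\mid X_1=y,\mathcal F_k].
\end{aligned}
\end{equation}

Let $\Omega_0$ be the ball of radius $C_0\sqrt{\log n}$ about the origin. By (F) and $\delta\prec\eps$, we can choose $C_0$ so that $F(\Omega_0^c)+F_n(\Omega_0^c)\le n^{-20}$. Let $\Omega_1$ and $\Omega_2$ be the concentric balls with radii larger by $1$ and by $2$. By (F), $f\ge n^{-C_1}$ on $\Omega_2$ for some $C_1$.

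\begin{lemma}\label{lem:reg}
Fix $m$. For all large $n$ and every $k$, there is an event $\mathcal G_k\in\mathcal F_k$ with $\PP^*(\mathcal G_k)\ge1-Cn^{-10}$ on which $\int_{\Omega_0^c}p_k\le n^{-10}$ and
$$\tfrac12\le r_k\le2,\qquad|\partial^\alpha r_k|\le n\quad(|\alpha|\le m+1)\qquad\text{throughout }\Omega_2 .$$
For $k=n$ these bounds hold deterministically.
\end{lemma}

\begin{proof}
Fix a large $p>d$. Let $\mathcal G_k$ be the event on which $\int_{\Omega_0^c}p_k\le n^{-10}$ and
$$\E^*[|\rho_1|^p\mid\mathcal F_k]\le n^{-cp/2},\qquad\E^*[|H_1^\alpha|^p\mid\mathcal F_k]\le n^{p/4}\quad(|\alpha|\le m+2).$$
Its probability is as stated, by Lemma~\ref{lem:ibp} and Markov's inequality.

On $\mathcal G_k$, \eqref{eq:score} and Jensen's inequality give $\int|\nabla r_k^{1/p}|^pf\le n^{-cp/2}$. (Zeros of $r_k$ are handled by considering $(r_k+t)^{1/p}$ and letting $t\downarrow0$.) Thus $\|\nabla r_k^{1/p}\|_{L^p(\Omega_2)}\le n^{-c/2+C_1/p}$. For $p$ large, Morrey's inequality shows that the oscillation of $r_k^{1/p}$ on $\Omega_2$ tends to zero. Both $\int_{\Omega_2}r_kf$ and $\int_{\Omega_2}f$ tend to one, so $r_k\to1$ uniformly on $\Omega_2$.

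The first line of \eqref{eq:score} now gives $\|\partial^\alpha p_k/f\|_{L^p(\Omega_2)}\le Cn^{1/4+C_1/p}$ for $|\alpha|\le m+2$. The derivatives of $V$ are bounded on $\Omega_2$ by powers of $\log n$. So the same bound holds for $\partial^\alpha r_k$, up to such powers. Sobolev's inequality on unit balls contained in $\Omega_2$ gives the pointwise bound. The last claim holds because $\mathcal F_n$ is trivial.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}

Fix $0<\eta<c/2$, put $R=n^\eta$, and fix an integer $m\ge7/\eta$. Let $K$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,m-1$. Put $K_R=R^dK(R\,\cdot)$. By Taylor's theorem, on $\mathcal G_k$,
\begin{equation}\label{eq:moll}
|r_k-K_R*r_k|+|\nabla r_k-K_R*\nabla r_k|\le n^{-5}\qquad\text{throughout }\Omega_1 .
\end{equation}
For $y\in\Omega_1$ define $\varphi_y(z)=K_R(y-z)/f(z)$. Since $R$ exceeds every power of $\log n$, we have $f(z)\asymp f(y)$ for $|z-y|\le2/R$, and
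\begin{equation}\label{eq:phi}
|\partial^\alpha\varphi_y(z)|\le C_\alpha R^{d+|\alpha|}f(y)^{-1}\,\mathbf 1\{|z-y|\le1/R\}.
\end{equation}
The variance of a vector will mean the sum of the variances of its coordinates.

\begin{lemma}\label{lem:var}
Uniformly in $y\in\Omega_1$ and $1\le k\le n$,
$$\Var^*\Bigl(\sum_{i\le k}\varphi_y(X_i)\rho_i\Bigr)\le Ck\eps^2R^{d+3}/f(y).$$
\end{lemma}

\begin{proof}
First consider $A=\sum_{i\le k}\psi(Z_i)\Gamma_i$ under $\PP$, where $\Gamma$ is a one-rooted diagram and $\psi\in C_c^\infty(\R^d)$. By \eqref{eq:cov},
$$\Var(A\mid Z)\prec\eps^{2|\Gamma|}\sum_{i\le k}\psi(Z_i)^2 .$$
Since $\omega$ is independent of $Z$, Jensen's inequality and the tensorized Poincar\'e inequality give $\Var(\E[A\mid Z])\le C\E|\nabla_ZA|^2$. By Lemma~\ref{lem:calc}, both $\Gamma_i$ and $\|\partial\Gamma/\partial Z\|$ are $O_\prec(\eps^{|\Gamma|})$. Hence
$$|\nabla_ZA|^2\prec\eps^{2|\Gamma|}\sum_{i\le k}\{\psi(Z_i)^2+|\nabla\psi(Z_i)|^2\}.$$
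The exceptional events do not depend on $\psi$ or $k$. So for every $N$,
\begin{equation}\label{eq:varA}
\Var(A)\le CRk\eps^{2|\Gamma|}\int(\psi^2+|\nabla\psi|^2)f+C_Nn^{-N}\|\psi\|_{C^1}^2 .
\end{equation}

Now expand $\varphi_y(Z_i+\delta_i)$ about $Z_i$. Because $R\eps\le n^{-c/2}$, for each $N$ there is a fixed $\ell$ such that
$$\varphi_y(X_i)\rho_i=\sum_{|\alpha|\le\ell}\partial^\alpha\varphi_y(Z_i)\,\delta_i^\alpha\rho_i/\alpha!+O_\prec(n^{-N}).$$
The array $\delta_i^\alpha\rho_i$ lies in $\C_1(|\alpha|+1)$, and we replace it by a sufficiently accurate diagram expansion. The total error is tempered under $\PP^*$, so its $L^2(\PP^*)$ norm can be made smaller than any given power of $n$. For each remaining term, use $\Var^*\le2\Var$ and \eqref{eq:varA} with $\psi=\partial^\alpha\varphi_y$. By \eqref{eq:phi}, its variance is at most
$$CRk\,\eps^{2|\alpha|+2}R^{d+2|\alpha|+2}/f(y)\le Ck\eps^2R^{d+3}/f(y).$$
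There are boundedly many terms. The errors are absorbed because $f$ is bounded and $\eps^2\ge1/n$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $\xi_1,\dots,\xi_n$ be random vectors such that $\xi_k$ has conditional density $\pi_k$ given its predecessors. Let $\mu$ be a law with density $g$, and put $h_k=\frac12\int(\sqrt{\pi_k}-\sqrt g)^2$. Then
$$\TV\bigl(\mathcal L(\xi_1,\dots,\xi_n),\mu^{\otimes n}\bigr)\le4\Bigl(\sum_k\E h_k\Bigr)^{1/2}.$$
\end{lemma}

\begin{proof}
Put $L_k=\prod_{j\le k}\sqrt{g(\xi_j)/\pi_j(\xi_j)}$ and $L_0=1$. Given the past, $L_k$ has mean $L_{k-1}(1-h_k)$ and second moment at most $L_{k-1}^2$. So the conditional mean of $(1-L_k)^2$ is at most $(1-L_{k-1})^2+2L_{k-1}h_k$. Let $\nu$ be the first $k$ with $L_k>2$, or $n$ if there is none. Summing up to $\nu$ gives $\E(1-L_\nu)^2\le4\sum_k\E h_k$. The total variation distance equals $\E(1-L_n^2)_+$, which is at most $2\E|1-L_\nu|$.
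\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
By \eqref{eq:score} and invariance under permutations of $1,\dots,k$,
$$-(K_R*\nabla r_k)(y)=\E^*[\varphi_y(X_1)\rho_1\mid\mathcal F_k]=\E^*\Bigl[\frac1k\sum_{i\le k}\varphi_y(X_i)\rho_i\Bigm|\mathcal F_k\Bigr].$$
The mean of this variable is $-(K_R*\nabla r_n)(y)$. Conditioning reduces variance, so Lemma~\ref{lem:var} gives
$$\E^*\bigl|K_R*\nabla(r_k-r_n)(y)\bigr|^2\le\frac{C\eps^2R^{d+3}}{kf(y)}.$$
Multiply by $f(y)$, integrate over $\Omega_1$, and use \eqref{eq:moll}. The volume of $\Omega_1$ is at most $R$ and $\eps^2/k\ge n^{-2}$, so
\begin{equation}\label{eq:grad}
\E^*\Bigl[\mathbf 1_{\mathcal G_k}\int_{\Omega_1}|\nabla(r_k-r_n)|^2f\Bigr]\le C\eps^2R^{d+4}/k .
\end{equation}

Let $\lambda:\R^d\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $\Omega_0$ and to $0$ outside $\Omega_1$. Put $u=\lambda(r_k-r_n)$. On $\mathcal G_k$,
$$\Bigl|\int uf\Bigr|=\Bigl|\int(\lambda-1)(p_k-f_n)\Bigr|\le2n^{-10},\qquad\int|\nabla u|^2f\le2\int_{\Omega_1}|\nabla(r_k-r_n)|^2f+Cn^{-20}.$$
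Since $r_k,r_n\ge1/2$ on $\Omega_0$, we also have on $\mathcal G_k$ that
$$h_k:=\tfrac12\int(\sqrt{p_k}-\sqrt{f_n})^2\le\int u^2f+n^{-10}.$$
Off $\mathcal G_k$ we use $h_k\le1$. The Poincar\'e inequality and \eqref{eq:grad} now give $\E^*h_k\le C\eps^2R^{d+4}/k$.

By exchangeability, $p_k$ is also the conditional density of $X_k$ given $\mathcal F_k$. Applying Lemma~\ref{lem:chain} to $X_n,X_{n-1},\dots,X_1$ under $\PP^*$, and then returning to $\PP$, we obtain
$$\TV(\mathcal L(X),F_n^{\otimes n})\le C\eps\,n^{\eta(d+4)/2}\sqrt{\log n}.$$
The law $F_n$ does not depend on $\eta$, and $\eta$ is arbitrarily small.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:profile} and Corollary~\ref{cor}}

\begin{lemma}\label{lem:second}
There are arrays $\delta^\circ$ and $\delta'$, tempered under $\PP$, such that $\delta=\delta^\circ+O_\prec(\eps^3)$, $\delta=\delta'+O_\prec(\eps^2)$, and
$$\E[\delta_1^\circ\mid Z]=b_n(Z_1)+O_\prec(\eps^3),\qquad\E[\delta_1'\delta_1'^\top\mid Z]=\Sigma_n(Z_1)+O_\prec(\eps^3).$$
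\end{lemma}

\begin{proof}
With $x=Y+\delta$, put
$$A=x^\top x/n,\qquad T=Y^\top x/n=\Xi_n+L,\qquad Q=I-Y\Xi_n^{-1}Y^\top/n,\qquad A_\perp=\delta^\top Q\delta/n .$$
Then $T$ is symmetric, $Q\in\C_2(0)$, $L\prec\eps$, $A_\perp\prec\eps^2$, and $A=T\Xi_n^{-1}T+A_\perp$. The eigenvector equation is $xA=YT+\tW x$. Multiplying it by $Q$ and by $Y^\top/n$ gives
\begin{align}
\delta&=Q\tW(Y+\delta)A^{-1}+Y\Xi_n^{-1}L,\label{eq:perp}\\
\Xi_nL+L\Xi_n&=Y^\top WY/n+\beta_n\Xi_n+Y^\top\tW\delta/n-\Xi_nA_\perp+O(\|L\|^2+\|L\|\|A_\perp\|).\label{eq:par}
\end{align}
Rosenthal's inequality, conditionally on $Z$, shows that
\begin{equation}\label{eq:avg}
Y^\top WY/n\ \text{ and }\ \one^\top WY/n\ \text{ are }O_\prec(\eps/\sqrt n)=O_\prec(\eps^2).
\end{equation}
So \eqref{eq:par} gives $L\prec\eps^2$, and hence $A=\Xi_n+O_\prec(\eps^2)$. Substitute \eqref{eq:perp} into itself. Since $(Q\tW)^2\delta\in\C_1(3)$, we get
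\begin{equation}\label{eq:two}
\delta=Q\tW Y\Xi_n^{-1}+(Q\tW)^2Y\Xi_n^{-2}+Y\Xi_n^{-1}L+O_\prec(\eps^3).
\end{equation}
It follows that $Y^\top\tW\delta/n$ and $\Xi_nA_\perp$ both equal $Y^\top\tW Q\tW Y\Xi_n^{-1}/n+O_\prec(\eps^3)$, so they cancel in \eqref{eq:par}. Therefore $L=L_W+\frac12\beta_nI+O_\prec(\eps^3)$, where $L_W$ solves $\Xi_nL_W+L_W\Xi_n=Y^\top WY/n$.

We have $Q\tW Y=QPWY$. By \eqref{eq:avg}, $(Q\tW)^2Y=QPW^2Y+O_\prec(\eps^3)$, where $W^2$ is the matrix square. So we may take $\delta'=WZ\Xi^{-1}$ and
$$\delta^\circ=QPWY\Xi_n^{-1}+Y\Xi_n^{-1}L_W+QPW^2Y\Xi_n^{-2}+\tfrac12\beta_nY\Xi_n^{-1},$$
with $\delta^\circ=0$ when $\|\Xi_n-\Xi\|_F>\kappa$. The first two terms of $\delta^\circ$ are linear in $W$ and have conditional mean zero. The matrix $\E[W^2\mid Z]$ is diagonal, with entries
$$\frac1n\sum_{j\ne i}v(Z_i,Z_j)=\bar v(Z_i)+O_\prec(\eps^2/\sqrt n).$$
Replacing the remaining sample averages by expectations also costs $O_\prec(\eps^2/\sqrt n)=O_\prec(\eps^3)$, and yields $b_n(Z_1)$. In the same way,
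$$\E[\delta_1'\delta_1'^\top\mid Z]=\Xi^{-1}\Bigl\{\frac1n\sum_{j\ne1}v(Z_1,Z_j)Z_jZ_j^\top\Bigr\}\Xi^{-1}=\Sigma_n(Z_1)+O_\prec(\eps^3).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Let $y\in\Omega_1$. By \eqref{eq:moll}, $r_n(y)=\E^*\varphi_y(X_1)+O(n^{-5})$. Expand $\varphi_y(Z_1+\delta_1)$ to second order and apply Lemma~\ref{lem:second}. By \eqref{eq:phi}, each error term is
$$O_\prec\bigl(\eps^3R^{d+3}f(y)^{-1}\mathbf 1\{|Z_1-y|\le2/R\}\bigr),$$
and so has expectation $O(\eps^3R^4)$. After integrating by parts, we find
$$r_n(y)=\int\bigl\{\varphi_y+b_n\cdot\nabla\varphi_y+\tfrac12\tr(\Sigma_n\nabla^2\varphi_y)\bigr\}f+O(\eps^3R^4)=1+(K_R*a_n)(y)+O(\eps^3R^4).$$
By (F) and (N), each derivative of $a_n/\eps^2$ is bounded by a polynomial that does not depend on $n$. Hence $K_R*a_n=a_n+O(n^{-5})$ on $\Omega_1$, and
\begin{equation}\label{eq:r}
\sup_{\Omega_0}|r_n-1-a_n|\le C\eps^3n^{4\eta}.
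\end{equation}
Take square roots, and recall that $\Omega_0^c$ has mass at most $n^{-20}$ under $F$ and $F_n$. As $\eta$ is arbitrarily small, this proves \eqref{eq:hell}.

The polynomial bound gives $\|a_n\|_{L^p(F)}\le C_p\eps^2$. From \eqref{eq:a}, $\int a_nf=0$ and
\begin{equation}\label{eq:trace}
\int|z|^2a_nf=2\E[Z'\cdot b_n(Z')]+\E\tr\Sigma_n(Z')=d\beta_n+\tr(\Xi^{-2}M).
\end{equation}
Nondegeneracy says that $\tr M\ge C^{-1}\eps^2$, so \eqref{eq:trace} is of exact order $\eps^2$. By Cauchy--Schwarz, $\|a_n\|_{L^2(F)}\asymp\eps^2$, and thus $\tau_n\asymp\sqrt n\eps^2$.

By Theorem~\ref{thm:iid}, it remains to compare $F_n^{\otimes n}$ with $F^{\otimes n}$. Pass to a subsequence along which $\tau_n\to\tau\in[0,\infty]$. If $\tau=\infty$, then \eqref{eq:hell} gives $n\int(\sqrt{f_n}-\sqrt f)^2\to\infty$, so the distance tends to one.

Suppose $\tau<\infty$. By \eqref{eq:r}, the variable $(r_n-1)\mathbf 1_{\Omega_0}$ tends to zero uniformly, and under $F$ it has mean $O(n^{-20})$ and second moment $(\tau^2+o(1))/n$. Expanding the logarithm and applying the Lindeberg theorem gives $\sum_i\log r_n(Z_i)\Rightarrow\mathcal N(-\tau^2/2,\tau^2)$. The distance is $\E(1-\prod_ir_n(Z_i))_+$, which therefore tends to $2\Phi(\tau/2)-1$.
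\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Sufficiency follows from Theorem~\ref{thm:profile}. For the other claims, use the invariant statistic $T(x)=n^{-1}\sum_i|x_i-\bar x|^2$. We have $\sqrt n\{T(Z)-\tr\Xi\}\Rightarrow\mathcal N(0,\Var|Z'|^2)$.

By Theorem~\ref{thm:iid}, we may replace $X$ by an i.i.d.\ sample from $F_n$ conditioned on $\Omega_0$. By \eqref{eq:r}, the moments of this law converge to those of $F$, and its mean is $O(\eps^2)$. By \eqref{eq:r} and \eqref{eq:trace}, the trace of its covariance is $\tr\Xi+m_n$, where $m_n\asymp\eps^2$. Hence $\sqrt n\{T(\hat X)-\tr\Xi-m_n\}$ has the same normal limit. The laws of $T(\hat X)$ and $T(Z)$ can merge only if $\sqrt n\,m_n\to0$, and they separate completely if $\sqrt n\,m_n\to\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:models}}

In Model 1, $\beta_n=0$ and $w_n=-\eps e/(2\sqrt n)$, so the claims are immediate. In Model 3, $\beta_n=0$ and $w_n=s(1-\omega/q_n)/(2n)$ with $\omega\sim\mathrm{Bernoulli}(q_n)$. For $p\ge2$,
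$$\E\bigl|(1-\omega/q_n)/n\bigr|^p\le2(nq_n)^{1-p}/n\le2\eps^p/n,$$
and $v(z,z')=(1-q_n)\eps^2|z-z'|^4/4$.

In Model 2 the obvious representation involves $\sqrt s$, which is not smooth at zero, so we use a quantile coupling. Let $t(a)$ solve
$$t'(a)=h(t,a):=\tanh\frac{U(t+a)-U(t-a)}2,\qquad t(0)=|e| .$$
The function $(t,a)\mapsto\int_{-t-a}^{t-a}e^{-U}$ is constant along solutions. So $t(a)$ has the law of $|a+e|$, and $0\le t(a)\le|e|+a$ for $a\ge0$.

The function $h$ lies in $\mathcal P$ and is odd in each variable. Hence $h(t,a)=ta\,g(t^2,a^2)$, where $g$ is smooth on the closed quadrant with polynomially bounded derivatives. To see this, apply two facts in each variable: if $k\in\mathcal P$ is odd, then $k(a)/a=\int_0^1k'(ua)\,du$ is even and lies in $\mathcal P$; and differentiation in $a^2$ is the operator $(2a)^{-1}\partial_a$.

Thus $y(s)=t(\sqrt s)^2$ solves $y'=y\,g(y,s)$. It is smooth on $[0,\infty)$, and each of its derivatives is bounded by a polynomial in $s$ and $|e|$. Given $Z$, the variable $\Delta_{ij}^2$ has the law of $\sigma_n^2y(D_{ij}^2/\sigma_n^2)$. So we may take
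$$w_n(s,e)=-\frac{\sigma_n^2y(s/\sigma_n^2)-s-\sigma_n^2\E e^2}{2n},\qquad\beta_n=\frac{\sigma_n^2\E e^2}{2n}.$$
Since $\sigma_n\ge1$ and $\sigma_n^2/n=\eps/\sqrt n\le\eps^2$, Assumption (N) holds. Finally, symmetry of $e$ gives $v\ge\eps^2\Var(e^2)/4$, so the noise is nondegenerate. \qed

\end{document}
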